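# How Capacity and Loading Time Scale with Depth in Judd's Shallow 1-Dimensional Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Judd showed that random tasks can be loaded into shallow 1-dimensional networks in expected parallel time independent of the width, and left open how this constant grows with the depth $d$. His experiments on a lattice of fan-in 2 also suggested that arbitrary Boolean nodes are slower to load than threshold nodes.

For that lattice we determine the depth needed to hold $t$ random items at any width $n\ge t^3$. It is $\Theta(t+\log n)$ with arbitrary nodes, but $\Theta(t\min(t,\log n)+\log n)$ with threshold nodes. A threshold network of width between $2^{\sqrt d}$ and $2^{cd}$ therefore holds only $\Theta(\sqrt d)$ items, although it has $\Theta(d)$ adjustable bits per output. We then bound the best expected time of an algorithm that succeeds on every loadable task. With arbitrary nodes its maximum over $t$ is $2^{\Theta(d)}$. With threshold nodes it is $2^{\Theta(d/t)}$ for $C\sqrt d\le t\le d/(C\log d)$. These expectations are over all tasks; the lower bounds also hold when unloadable tasks are discarded.

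## 1 Introduction

Networks of bounded depth and unbounded width were proposed in [Jud90] as a model of cortex. The 1-dimensional ones can be loaded serially in linear time [Jud88]. In [Jud92] it was shown that a line of processors can load a random task in constant expected time per processor, the constant depending on the depth $d$ and the task size $t$. Measured at depth 3, it traced a low bell-shaped curve in $t$, and the curve was higher for arbitrary Boolean nodes than for threshold nodes. That paper asked how the peak scales with depth. It gave no lower bound, and we know of none published since.

The question is tied to capacity, since a processor can stop as soon as it sees a piece of the task that cannot be loaded. Fully connected threshold networks with one output can, under mild conditions, memorize a number of items within logarithmic factors of their number of deep connections [Ver20]; see also [RSPK21]. By analogy one would expect Judd's lattice, which has about $d$ nodes per output, to hold about $d$ items. We show that it does with arbitrary nodes, and that a wide lattice of threshold nodes holds only about $\sqrt d$.

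The two node function sets differ only in parity, which can be built from three threshold nodes. But building it takes spare nodes, and each level of the lattice is only one node wider than the next. Working back from the outputs, spare nodes have to be earned by eliminating redundant signals. Their number can be doubled every $O(t)$ levels, and a matching bound limits every possible loading.

We then turn capacity into a lower bound on time. Given a long loadable stretch of random data, we extend it in two ways that force different functions on one node in its middle. The processor in charge of that node cannot decide until it has seen past the stretch. This shows that Judd's constant must be exponential in the depth when nodes are arbitrary. It also gives an exponential gap between the two node function sets, in the direction he observed.

## 2 Shallow 1-D Loading

### 2.1 Loading

We use the architecture of Figure 1 in [Jud92], at general depth, and number its levels from the outputs. For $0\le k\le d$, level $k$ has positions $1,\dots,n+k$. Level $d$ holds the stimulus. For $k<d$, node $(k,i)$ has *left input* $(k+1,i)$ and *right input* $(k+1,i+1)$.

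The node function set LU contains all 16 Boolean functions of two inputs. There are two *constants*, two *left copies* (the left input or its negation), two *right copies*, two *parities*, and eight functions of *AND type*. The set LS of linearly separable, or threshold, functions omits the parities.

On a task of $t$ items, each position carries a *column* in $\{0,1\}^t$. A *random task* consists of independent uniform stimulus columns $x_1,\dots,x_{n+d}$ and response columns $y_1,\dots,y_n$. A *loading* is a choice of node functions that puts $y_i$ at $(0,i)$ for every $i$.

Let $D(t,n)$ be the least depth at which a random task is loadable with probability at least $1/2$. That probability cannot increase with $t$ or $n$. It cannot decrease with $d$, since extra levels can copy.

Logarithms are to base 2, columns are added modulo 2, and $c,C$ denote positive absolute constants.

### 2.2 Model of Computation

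As in [Jud92], there are $n$ processors on a line. Processor $i$ starts with $x_i,\dots,x_{i+d}$ and $y_i$. It is responsible for output node $(0,i)$, and the other nodes are shared out in any fixed way. Computation is free and time is measured by distance: after $r$ steps a processor can know only the data of processors within distance $r$. Our lower bounds allow messages of any size, and our upper bounds use $O(t)$ bits per step.

Let $\tau_i$ be the time at which processor $i$ irrevocably fixes its nodes. An algorithm, possibly randomized, is *safe* if these choices form a loading whenever the task is loadable. Nothing is required on other tasks. The best constant in Claim 1 of [Jud92] is then

$$T(d,t)=\sup_n\ \inf_{\text{safe algorithms}}\ \max_i\ \mathbb E\,\tau_i .$$

### 2.3 Question and Approach

We ask how $D$ and $T$ behave for the two node function sets.

**Theorem 1** *For all large $t$ and all $n\ge t^3$,*
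$$D_{\rm LU}(t,n)=\Theta(t+\log n),\qquad D_{\rm LS}(t,n)=\Theta\big(t\min(t,\log n)+\log n\big).$$

Thus for $d^4\le n\le2^{cd}$, the number of random items that the network holds is $\Theta(d)$ for LU and $\Theta(\max(\sqrt d,\ d/\log n))$ for LS.

**Theorem 2** *For all large $d$ the following hold.*

*(a) $T_{\rm LU}(d,t)\le(d+1)2^{d+2}$ for every $t$, and $T_{\rm LU}(d,t)\ge2^{ct}$ for $C\log d\le t\le d/20$. Hence*
$$\max_t T_{\rm LU}(d,t)=2^{\Theta(d)}.$$

*(b) $T_{\rm LS}(d,t)=O(d^22^{Cd/t})$ for $t\ge C\sqrt d$, and $T_{\rm LS}(d,t)\ge2^{c\min(t,d/t)}$ whenever $\min(t,d/t)\ge C\log d$. Hence*
$$T_{\rm LS}(d,t)=2^{\Theta(d/t)}\quad\text{for }\ C\sqrt d\le t\le d/(C\log d).$$

*Both lower bounds remain true if the expectation is conditioned on the task being loadable.*

At $t=\lfloor d/20\rfloor$, for example, the time is $2^{\Theta(d)}$ for LU and $O(d^2)$ for LS. The upper bounds work by detecting unloadable tasks, which count in Judd's Claim 1 but were discarded in his experiments.

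The proofs have three ingredients. Section 3 limits what threshold nodes can load, Section 4 constructs matching loadings, and Section 5 builds two tasks that a processor cannot quickly tell apart.

## 3 Splitting and Merging

A *program* starts with a row of $s$ source bits and applies a sequence of operations. A *split* replaces a bit by two adjacent copies. A *merge* replaces two adjacent bits by an AND-type function of them. At the end, some of the resulting $o$ bits may be negated.

The *image* of a program is the set of strings it can produce, and its *deficiency* is $\Delta=o-\log|\text{image}|$. A program with $g$ merges is *compact* if $s\le g+1$. It *fits* an interval of $o$ outputs if all $t$ responses, restricted to that interval, lie in its image.

**Lemma 3** *Let $t$ be large and $n\le2^{t/1000}$. Except with probability $2\cdot2^{-t/1000}$, every compact program with $g$ merges that fits an interval of outputs has*
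$$\Delta\le\frac{30g}{t}+\frac1{100}.$$

**Proof**: We first count images. It is known that planar circuits have descriptions of linear length [McC85]; we derive what we need by the leftmost-derivation argument from rewriting systems [Gri68].

Fix $g$ and $o$. There are $o-s+g$ splits, so there are at most $2g+o$ operations and the row never exceeds $g+o$ bits. Let $\pi_j$ be the position of the leftmost bit used by operation $j$. If $\pi_{j+1}\le\pi_j-2$, the two operations can be exchanged, which makes the sequence $\pi$ lexicographically smaller. So we may assume that $\pi_{j+1}\ge\pi_j-1$ throughout.

The numbers $\pi_j+2j$ then increase strictly and are at most $5g+3o$, leaving at most $2^{5g+3o}$ sequences. Each operation has 9 possible types, and the final negations have $2^o$. Hence there are at most $2^{12(g+o)}$ images.

A given image fits a given interval with probability $2^{-t\Delta}$. The probability that some fit has $t\Delta>13(g+o)+t/500$ is therefore at most
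$$n\,2^{-t/500}\sum_{g\ge0,\ o\ge1}2^{-g-o}\le2\cdot2^{-t/1000}.$$
Suppose there is no such fit. An image has at most $2^s$ strings, so $o\le\Delta+g+1$. Thus $(t-13)\Delta\le26g+13+t/500$, which gives the bound for large $t$. □

The next lemma charges every AND-type node a fixed amount of room.

**Lemma 4** *Suppose that $s$ nodes of one level are copies or of AND type, that $m$ of them are of AND type, and that together they depend on $s'$ positions of the next level. Then they can produce at most $2^{(s+s')/2-m/32}$ bit patterns.*

**Proof**: Join each node to the inputs on which it depends. The components of this graph are zigzag paths, and it suffices to treat one. If it has $j$ AND-type nodes, it has $j+1$ inputs and $j+e$ nodes, where $e\in\{0,1,2\}$ counts the copies at its ends. Let $P$ be its number of patterns and put
$$\delta=j+\tfrac{e+1}2-\log P.$$
We must show that $\delta\ge j/32$. If $j=0$, then $e\ge1$ and $P=2$, so this holds. Assume $j\ge1$.

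Any three consecutive nodes miss one of the eight patterns. Indeed, each outer node has a value that determines the input it shares with the middle node, and these two values then determine the middle node. So, with $\gamma=\log(8/7)>3/16$,
$$\log P\le j+e-\gamma\lfloor(j+e)/3\rfloor .$$

- If $e=0$, then $\delta\ge\frac12+\gamma\lfloor j/3\rfloor\ge\gamma j/6$.
- If $e=1$ and $j\ge2$, then $\delta\ge\gamma\lfloor(j+1)/3\rfloor\ge\gamma j/6$.
- If $e=j=1$, then $P=3$ and $\delta=2-\log3>\gamma/6$.
- If $e=2$, then $\delta\ge\gamma j/3-\frac12$. Also $P\le2^{j+1}$, so $\delta\ge\frac12$. Averaging gives $\delta\ge\gamma j/6$.

Since $\gamma/6>1/32$, we are done. □

**Lemma 5** *Let $t$ be large and $64d^22^{8000d/t}<n\le2^{t/1000}$. Then a random task is loadable over LS with probability at most $3\cdot2^{-t/1000}$.*

**Proof**: Assume the conclusion of Lemma 3. Assume also that no response column is constant, and that none is equal or complementary to another column of the task. Since $d<n$, the second assumption fails with probability at most $6n^22^{-t}\le2^{-t/1000}$. We show that no loading exists.

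Suppose one does. Working from the stimuli toward the outputs, substitute the value of each constant node into the nodes that read it. Call a position *live* if it reaches an output along edges on which the node functions depend. No output is constant, so every live node is a copy or of AND type. Let $G_k$ count the live AND-type nodes in levels $0,\dots,k-1$.

Follow each output back through copies. By the second assumption we arrive at an AND-type node, and different outputs lead to different ones. Hence $G_d\ge n$.

Now fix $k<d$. The live part of levels $k,\dots,0$ is a program whose sources are the live positions of level $k+1$. At each level it splits the bits that are read twice and then performs the merges. Negations are postponed to the next merge or to the end.

A boundary between two neighbouring sources persists until a merge crosses it, and each merge crosses at most one. Cut the program along the boundaries that are never crossed. Each resulting piece is a compact program that fits an interval of outputs.

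Consider a piece with $o$ outputs, $g$ merges and $s'$ sources. Let it have $s$ nodes in level $k$, of which $m$ are of AND type. Its outputs are functions of those $s$ nodes. Writing $a=o-(s+s')/2$, Lemmas 4 and 3 give
$$a+\frac m{32}\le\Delta\le\frac{30g}t+\frac1{100}.$$
There may be very many pieces, so the additive term must be removed before we sum. We claim that
$$a+\frac m{64}\le\frac{60g}t. \tag{1}$$
If $m\ge1$, this follows from $m/64>1/100$. If $m=0$ and $a\le0$, it is trivial. If $m=0$ and $a>0$, then $a\ge1/2$ because $2a$ is an integer, and so $a/2\le a-1/100\le30g/t$.

Sum (1) over the pieces. The values of $o$ add up to $n$, those of $s$ to at most $n+k$, and those of $s'$ to at most $n+k+1$. The width cancels, leaving
$$G_{k+1}-G_k\le64d+\frac{3840}t\,G_{k+1}.$$
Since $1/(1-u)\le2^{2u}$ for $0\le u\le1/2$, we get $G_{k+1}\le2^{8000/t}(G_k+64d)$. As $G_0=0$, it follows that $G_d\le64d^22^{8000d/t}<n$, a contradiction. □

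## 4 Making Room

Assign position $(k,i)$ to *cell* $i-\lfloor k/2\rfloor$. The network becomes a row of cells that is rewritten in place. On alternate levels, each cell may be replaced by a function of itself and its left neighbour, or of itself and its right neighbour. In particular it may keep its value. We treat the row as infinite, with extra random stimuli, since the added positions cannot influence the real outputs.

We use the following result.

**Lemma 6** ([KMS07], Theorem 1.6) *Every invertible linear map over $\mathbb F_2$ on $h$ wires in a line can be computed in at most $5h$ rounds. A round acts on disjoint pairs of adjacent wires, adding one wire of each pair into the other.*

If two $t\times h$ matrices $X,Y$ have rank $t$, then $Y=XM$ for some invertible $M$. So $5h$ rounds turn the columns of $X$ into those of $Y$. A random $t\times h$ matrix has rank below $t$ with probability at most $2^{t-h}$.

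Threshold nodes cannot perform these additions on a full row, so we first thin the row out, reasoning backwards from the responses. A *specification* prescribes columns for some cells and leaves the others *blank*. It *reduces* to a second specification *at cost $k$* if $k$ levels of threshold nodes turn every row satisfying the second into a row satisfying the first. We keep costs even, so that reductions compose.

The following moves each cost $O(1)$, and moves on disjoint intervals of cells can be made together.

- **Erase.** Replace a zero column by a blank. A constant node restores it.
- **Slide.** Move every column by at most one cell, preserving their order. One level makes the leftward moves and another makes the rightward moves. Repeatedly moving each column toward its destination achieves any order-preserving rearrangement with displacements at most $L$ at cost $O(L)$.
- **Mix.** In four consecutive cells $(u,*,*,v)$, where $*$ is a blank, replace $(u,v)$ by any invertible linear image.

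To justify Mix, note that threshold nodes can carry out
$$(u,*,*,v)\to(u,u,v,v)\to(u,u,uv,v)\to(u,u\bar v,uv,\bar uv)\to(u,u\bar v,u\bar v,\bar uv)\to(u,*,*,u+v).$$
Here juxtaposition is AND, a bar is negation, and the last step is an OR. This operation and its mirror image generate all six invertible maps. They include the swap, as in the usual planar crossover [McC81].

**Lemma 7** *Consider a segment of $N$ cells, with $N$ a multiple of $6t$, whose last two cells are blank and whose other cells hold arbitrary columns. Using only these cells, it reduces at cost $O(t\log N)$ to a specification that is blank outside every sixth cell.*

**Proof**: Cut the segment into blocks of $6t$ cells. Call a column *redundant* if it lies in the span of the columns to its right in its block, and *kept* otherwise. A block has at most $t$ kept columns. For each redundant column, fix a way of writing it as a sum of kept columns to its right in its block.

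Number the redundant columns $1,2,\dots$ from the left. Let $S_j$ be the specification in which those numbered by multiples of $2^j$ are made blank, and all other columns are in their original cells. The given specification is $S_j$ for $j=\lceil\log N\rceil$. We show that $S_j$ reduces to $S_{j-1}$ at cost $O(t)$ for each $j\ge1$.

Remove the required columns in two batches, those numbered $2^{j-1}$ and those numbered $3\cdot2^{j-1}$ modulo $2^{j+1}$. Call the columns of the current batch *travellers*. Consecutive travellers are at least four cells apart and have at least two blanks between them. There are also two blanks after the last traveller. So, by sliding other columns at most two cells to the right, we can put two blanks immediately after every traveller.

Now repeat the following step for all travellers $u$ at once, each acting on the four cells that begin with its own.

- If $u=0$, erase it.
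- Otherwise, if the fourth cell is blank, change $(u,*,*,*)$ to $(*,u,*,*)$.
- Otherwise, change $(u,*,*,v)$ to $(v,u',*,*)$ by a Mix and two Slides. Here $u'=u+v$ if $v$ is one of the terms in this traveller's sum, and $u'=u$ if not.

Each surviving traveller advances exactly one cell and is still followed by two blanks. The groups of four therefore stay disjoint, and $v$ is never a traveller. The other columns keep their order and move only to the left.

A traveller always equals the sum of those of its terms that it has not yet passed. Hence it never leaves the segment, and it is erased within $O(t)$ steps. By then every other column has moved $O(t)$ cells and can slide back. This completes the batch.

Finally, $S_0$ has at most $t$ columns in each block. Slide them onto every sixth cell. □

**Lemma 8** *Let $n\ge t\ge2$. With probability at least $1-2/n$, a random task is loadable*

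*(a) over LU, at depth $10(t+\lceil2\log n\rceil)$;*

*(b) over LS, at depth $O(t\min(t,\log n)+\log n)$.*

**Proof**: (a) Cut the cells into runs of length $h=t+\lceil2\log n\rceil$, padding the last with random responses. Except with probability $2n2^{t-h}\le2/n$, the stimuli and the responses both have rank $t$ in every run. Apply Lemma 6, using two levels per round.

(b) Pad the responses with at least two zero columns, so that their number is a multiple of $6t$ and at most $8n$. Call a block of $6t$ cells *terminal* if its last two columns are zero. The last block is terminal, and the blocks are terminal independently, each with probability at least $4^{-t}$. Erase those two columns in every terminal block and cut the row after it.

Put $K=\lceil2\cdot4^t\ln n\rceil$. There are fewer than $n$ blocks, so except with probability $n(1-4^{-t})^K\le1/n$, every segment has at most $\min(8n,6tK)$ cells. Apply Lemma 7 to all segments at once. The cost is
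$$O\big(t\min(\log n,\ t+\log\log n)\big)=O\big(t\min(t,\log n)+\log n\big),$$
where we used $t\log\log n\le t^2+(\log\log n)^2$.

Now regard every third cell as a wire, so that the specified cells are among the even-numbered wires. Cut the wires into at most $n$ runs of length $h=2t+2\lceil\log n\rceil$. At least $t$ wires of each run are blank, so its specification can be completed to have rank $t$. Except with probability $n2^{t-h}\le1/n$, the stimuli on every run have rank $t$ too. Apply Lemma 6. Each round is a set of disjoint Mix moves, so the cost is $O(h)$. □

## 5 Forcing a Node

We use the indistinguishability method that is standard for local algorithms [Lin92]. The difficulty is to deny the output level any spare room while leaving the deeper levels enough room to load the task.

**Lemma 9** *Fix either node function set. Let $r\ge1$ and $d\ge2$ both be at most $2^{t/100}$. Suppose that a random task of size $t$ and width $2r+1$ is loadable at depth $d-1$ with probability at least $1-\eta$. Then in any safe algorithm at depth $d$, every processor $i$ at distance at least $r+4d$ from both ends satisfies*
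$$\Pr(\tau_i<r)\le2\eta+O(2^{-t/20}).$$

**Proof**: Shift the indices so that $i=0$. We construct two distributions of tasks, L and R, by first choosing columns $z_j$ for level 1.

*The core.* Nodes $(1,-r),\dots,(1,r)$ and everything feeding them form a network of depth $d-1$. Give it a random task, with stimuli $x_{-r},\dots,x_{r+d-1}$ and responses $z_{-r},\dots,z_r$.

*The wings.* To the right of the core, place $d-1$ blocks of four level-1 nodes, ending at position $b=r+4(d-1)$. For each block draw three new random columns $p,q,w$. Put them in level 2, at the last three positions of the block. From them the block computes its columns $z_j$:
$$(p,\ p+q,\ q+w,\ w)\ \text{ for LU},\qquad(p,\ pq,\ \bar qw,\ w)\ \text{ for LS}.$$

Connect the three columns of block $j$ to the stimuli by paths of copies, shifted right by $\min(k-2,\ d-1-j)$ positions at level $k$. Neighbouring blocks are separated by one unused position in level 2, and their shifts differ by at most one, so the paths are disjoint. At level $k$ the first path is at position $r+k$, while the core ends at $r+k-1$. So the paths also avoid the core.

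Give the stimuli at the ends of these paths the required columns. The last block is not shifted, so we may set $x_j=0$ for all $j>b$. Then node $(1,b+1)$ carries a constant column, whatever node functions are chosen.

Build the mirror image of this wing on the left. This defines $z_{-b},\dots,z_b$ and makes node $(1,-b-1)$ constant as well. Set all remaining stimuli to zero, and put $z_j=0$ for $|j|>b$. Whenever the core is loadable, the network can produce all the columns $z_j$ in level 1.

Below, $z'_j$ denotes the level-1 column in an arbitrary loading, and $u\approx v$ means that $u$ and $v$ are equal or complementary. We use the following fact and its mirror image.

> $(\ast)$ Unless a node is a left copy or a parity, some value of its right input fixes its output. So if its output and its right input show all four bit patterns over the items, it is a left copy or a parity.

*The tasks for LU.* Put $y_j=z_j+z_{j+1}$ for $j\ne0$. Put $y_0=z_0$ in L and $y_0=z_1$ in R. Any three of $z_{-b},\dots,z_b$ are independent and uniform. Call the draw *generic* if every three of them show all eight patterns, and assume that it is generic.

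We claim that for $1\le j\le b$ there is a $k$ with $j<k\le b+1$ and $z'_j\approx z_j+z_k$. For $j=b$ this holds because $z'_{b+1}$ is constant and $y_b=z_b$ is not. Suppose that $j\ge1$ and $z'_{j+1}\approx z_{j+1}+z_k$. This column and $y_j$ show all four patterns. By $(\ast)$, either $z'_j\approx y_j=z_j+z_{j+1}$ or $z'_j\approx y_j+z'_{j+1}\approx z_j+z_k$. The claim follows by downward induction.

Thus $z'_1\approx z_1+z_k$ for some $k>1$. The same argument from the left gives $z'_0\approx z_0+z_l$ for some $l<0$.

In L, fact $(\ast)$ makes output node 0 a left copy or a parity. A parity would make $z_l+z_1+z_k$ constant, which genericity excludes. So the node is a left copy. Symmetrically, in R it is a right copy.

*The tasks for LS.* In L, put $y_j=z_j$ for $|j|\le r$. Give each block of the right wing the responses
$$(p,\ \ pq\vee\bar qw,\ \ \bar qw,\ \ w),$$
which are obtained from its level-1 columns by three left copies and one OR. All other responses are zero. Let R be the mirror image of this construction, so that $y_j=z_{j+1}$ for $-r-1\le j\le r-1$.

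Call the draw *generic* if every four of the independent columns, namely $z_{-r},\dots,z_r$ and all the $p,q,w$, show all sixteen patterns. Assume this, and consider a loading of L.

Let a block of the right wing have level-1 columns $a_1,\dots,a_4$ in this loading, and suppose that $a_4\approx w$. This is true of the last block, because $z'_{b+1}$ is constant. Let $v$ be the response just left of the block; it is $z_r$ or the $w$ of the preceding block. We claim that the node producing $v$ is a left copy.

If it is not, then by $(\ast)$ the column $a_1$ is constant on the items where $v$ takes a certain value. Restrict attention to those items, on which $(p,q,w)$ still shows all eight patterns.

1. The first response $p$ is now a function of $a_2$, so $a_2\approx p$.
2. Where $w=1$, the column $a_4$ is constant and the third response is $\bar q$. So $a_3\approx q$ there.
3. Where $p=1$, the column $a_2$ is constant, so the second response $q\vee w$ is a function of $a_3$.

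The items with $p=w=1$ show that this last function is 1 on both values of $a_3$. An item with $p=1$ and $q=w=0$ requires it to be 0. This contradiction proves the claim.

The left input of that node is therefore $\approx v$, and we can repeat the argument block by block until we reach $z'_r\approx z_r$. Inside the core, $(\ast)$ now makes output nodes $r-1,r-2,\dots,-r$ left copies in turn. So output node 0 is a left copy in L. By the mirror argument it is a right copy in R.

*The processor's choice.* For either node function set, the draw is generic and the core is loadable except with probability
$$\varepsilon=\eta+16(2b+1)^4(15/16)^t=\eta+O(2^{-t/20}).$$
In that case both tasks are loadable, and they force the functions just described.

In fewer than $r$ steps, processor 0 sees only stimuli of the core and responses $y_j$ with $|j|<r$. These columns are independent and uniform in both L and R. (For LU, the responses concerned are linearly independent combinations of the core's $z_j$.) So its behaviour up to that time has the same distribution as on a random task.

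By safety on L, it stops before time $r$ with something other than a left copy with probability at most $\varepsilon$. By safety on R, the same holds for a right copy. Hence $\Pr(\tau_0<r)\le2\varepsilon$. □

## 6 Proof of Theorems

**Proof** of Theorem 1: The upper bounds are Lemma 8. There are three lower bounds, and the first two apply to both node function sets.

Call output $i$ *contradictory* if the first two items agree on $x_i,\dots,x_{i+d}$ and differ on $y_i$. This has probability $2^{-d-2}$ and makes the task unloadable. Outputs spaced $d+1$ apart give $\lfloor n/(d+1)\rfloor$ independent trials. For large $n$, it follows that $D>\frac12\log n$.

If $d\le t/10$, the network has at most $2dn$ nodes and hence at most $2^{8dn}$ configurations. Each loads the task with probability $2^{-tn}$. So $D>t/10$.

For LS, put $d=D_{\rm LS}(t,n)$ and $n'=\min(n,\lfloor2^{t/1000}\rfloor)$. For large $t$ we have $n'\ge t^3$. A random task of width $n'$ is loadable with probability at least $1/2$, so Lemma 5 and the inequality $d/t\le2^{d/t}$ give
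$$n'\le64d^22^{8000d/t}\le64t^22^{8002d/t}\le64(n')^{2/3}2^{8002d/t}.$$
Therefore $d=\Omega(t\log n')=\Omega(t\min(t,\log n))$. □

**Proof** of Theorem 2: For the upper bounds, let every processor relay data and watch a growing interval around itself. If the interval is unloadable, it fixes its nodes arbitrarily. If it sees the whole task and the task is loadable, it uses the lexicographically first loading. This algorithm is safe.

Suppose that a random task of width $N$ is unloadable with probability at least $\rho$. After $k(N+d)$ steps, a processor has seen either everything or $k$ independent tasks of width $N$. Thus $\Pr(\tau_i>k(N+d))\le(1-\rho)^k$, and
$$T(d,t)\le(N+d)/\rho. \tag{2}$$

For $t\ge2$, contradictory outputs allow $N=1$ and $\rho=2^{-d-2}$. For $t=1$, constant nodes load the task at once. This gives the upper bound in (a), for both node function sets.

For (b), take $N=\lfloor64d^22^{8000d/t}\rfloor+1$. If $t\ge4000\sqrt d$ and $d$ is large, then $N\le2^{t/1000}$. Lemma 5 allows $\rho=1/2$ in (2), which gives the upper bound.

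For the lower bound in (a), let $100\log d\le t\le d/20$ and put $r=\lfloor2^{t/100}\rfloor$. For the one in (b), put $\mu=\min(t,d/t)$ and $r=\lfloor2^{\alpha\mu}\rfloor$, where $\alpha\le1/100$ is a small constant, and assume $\mu\ge\alpha^{-1}\log d$. In both cases $t\le d\le r\le2^{t/100}$.

Apply Lemma 8 at widths $2r+1$ and $11r$. In case (a) the depth required is at most $10.2\,t+O(1)$. In case (b) it is $O(t\log r)=O(\alpha d)$. For small enough $\alpha$ and large $d$, both are at most $d-1$. So at both widths a random task is loadable at depth $d-1$ with probability $1-o(1)$.

Now take the network of depth $d$ and width $11r$. Lemma 9 applies to its middle processor, which therefore takes at least $r$ steps with probability $1-o(1)$. Its expected time is at least $(1-o(1))r$. Since the task is loadable with probability $1-o(1)$, the same is true after conditioning on loadability. □

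## 7 Conclusions

Constant-time loading survives at every fixed depth, but with arbitrary nodes no safe algorithm has a constant subexponential in the depth for all task sizes. The cost comes from insisting on success for every loadable task. With runs of length $\lfloor d/10\rfloor$, the construction in Lemma 8(a) sets each node from data within distance $O(d)$. For $t\le d/20$ it fails with probability only $n2^{-\Omega(d)}$.

For threshold nodes we have found the capacity up to a constant factor, and the falling side of the bell curve up to a constant in the exponent. We have not found the height of that curve's peak. Our bounds place it between $2^{\Omega(\sqrt d)}$ and $2^{O(d)}$.

The results are asymptotic, and the constants are too large to say anything about depth 3. The time lower bounds concern interior processors, whereas [Jud92] defines domination at the leftmost one. We also do not know whether the time upper bounds hold after conditioning on loadability.

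The capacity loss rests on Lemma 4, which says that every threshold node doing more than copying uses up room. It would be interesting to know for which larger fan-ins a similar loss occurs. In the lattice studied here, at least, counting parameters overestimates the memory by a polynomial factor.
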